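\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Definition,style=definition]{definition}

\newcommand{\tr}{\sharp_{\Delta}}
\newcommand{\sqi}{\sharp_{\square}^{i}}
\newcommand{\sqj}{\sharp_{\square}^{j}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\Ric}{\operatorname{Ric}}

\title{Over-squashing at negatively curved edges\\ via double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message passing neural network can be almost insensitive to features that must cross a bottleneck of the graph, an effect called over-squashing. The main theorem of Topping et al.\ ties this effect to curvature: under two side conditions, an edge of Balanced Forman curvature at most $-2+\delta$ yields more than $1/\delta$ nodes whose average two-layer Jacobian is $O(\delta^{1/4})$. We prove this theorem with the chain rule and one exchange of sums. The argument also removes one of the side conditions and improves the bound to $O(\delta^{3/2})$. With neither side condition it gives $O(\delta^{1/2})$. Both exponents are optimal.
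\end{abstract}

\section{Introduction}

Message passing neural networks \citep{gilmer2017neural} move information along one edge per layer. When many messages share a few routes, a node may barely respond to features inside its receptive field. \citet{alon2020bottleneck} named this effect \emph{over-squashing}. \citet{topping2022} measured it by the Jacobian of the node representations and proved, in their Theorem 4, that it occurs around edges of very negative \emph{Balanced Forman curvature}. Their proof separates the common neighbors of the two endpoints according to degree, estimates each class, and then tunes the threshold between the classes.

Later work has related over-squashing to Ollivier curvature \citep{nguyen2023}, to other versions of Forman curvature \citep{fesser2024,taha2025}, and to effective resistance \citep{black2023}. These results have different hypotheses and conclusions. \citet{lin2026} adapt the theorem to graph-aware language models, keeping its side conditions and the exponent $1/4$. Closest to this paper, \citet{tori2024} observe that the original proof uses its condition on the degrees only to limit the number of triangles, so that a condition on triangles can replace it. They leave the argument and the bound unchanged. We know of no earlier proof of the theorem that avoids the splitting by degree.

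\paragraph{Contributions and Outline.}
We show that the splitting is unnecessary, because the degree of each intermediate node cancels. In Section~\ref{sec:analysis}, we bound the total two-layer sensitivity of a set by the number of intermediate nodes leading to it. In Section~\ref{sec:curvature}, we deduce a stronger form of the theorem of Topping et al., and say which ingredients come from their work. In Section~\ref{sec:sharp}, we determine the best exponents. The whole proof of the theorem is in Appendices~\ref{app:two} and~\ref{app:three}, and it relies on no outside result.

\section{Analysis of two-layer sensitivity}
\label{sec:analysis}

\subsection{Preliminaries}

We adopt the setting of \citet{topping2022}. The graph $G=(V,E)$ is finite, simple, undirected and connected, with at least one edge. We write $i\sim j$ for adjacency and $d_i$ for the degree of $i$. The sets $S_r(i)$ and $B_r(i)$ consist of the nodes at distance exactly $r$ and at most $r$ from $i$, respectively. The normalized adjacency matrix with self-loops has entries
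\[
\hat A_{uv}=\frac{1}{\sqrt{(d_u+1)(d_v+1)}}\quad\text{if } v\in B_1(u),
\qquad \hat A_{uv}=0\quad\text{otherwise.}
\]

\paragraph{Message passing neural networks (MPNNs).}
An MPNN of depth $L\geq2$ starts from features $h_u^{(0)}$ and computes
\begin{equation}\label{eq:mpnn}
h_u^{(\ell+1)}=\phi_\ell\Big(h_u^{(\ell)},\ \sum_{v\in V}\hat A_{uv}\,\psi_\ell\big(h_u^{(\ell)},h_v^{(\ell)}\big)\Big),
\qquad 0\leq\ell\leq L-1.
\end{equation}
Throughout, the maps $\phi_\ell$ and $\psi_\ell$ are differentiable, and there are constants $\alpha,\beta>0$ with
\begin{equation}\label{eq:grad}
|\nabla\phi_\ell|\leq\alpha,\qquad |\nabla\psi_\ell|\leq\beta,\qquad 0\leq\ell\leq L-1.
\end{equation}
Features may be scalars or vectors. For vectors, derivatives are measured in the Euclidean operator norm.

\subsection{Counting the intermediate nodes}

Fix a node $i$ and any layer $0\leq\ell_0\leq L-2$. Regarding the representations at layer $\ell_0$ as independent variables, we define the \emph{sensitivity} of a node $k$ to $i$ by
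\[
J_k:=\left|\frac{\partial h_k^{(\ell_0+2)}}{\partial h_i^{(\ell_0)}}\right|.
\]
All the bounds below hold for every such $\ell_0$ and all values of the features.

\begin{restatable}{lemma}{countlemma}\label{lem:count}
Let $Q\subset S_2(i)$, and let $W\subset S_1(i)$ contain the middle node of every path $i\sim w\sim k$ with $k\in Q$. Then
\[
\sum_{k\in Q}J_k\leq(\alpha\beta)^2\,\frac{|W|}{\sqrt{2d_i}}.
\]
\end{restatable}

The reason is that a middle node $w$ has at most $d_w$ recipients in $Q$, while the normalization weights each path through $w$ by $1/(d_w+1)$. Its total contribution is therefore bounded independently of its degree. Hence the average sensitivity on $Q$ is small whenever $Q$ is much larger than $W$. We show next that negative curvature provides such a pair of sets.

\section{Curvature and bottleneck}
\label{sec:curvature}

\paragraph{Balanced Forman curvature.}
Let $i\sim j$ be an edge with $d_i\leq d_j$. Put $U_i:=S_1(i)\setminus B_1(j)$ and $U_j:=S_1(j)\setminus B_1(i)$, and let $H$ be the bipartite graph formed by the edges of $G$ between $U_i$ and $U_j$. The edges of $H$ correspond to the 4-cycles through $i\sim j$ that have no diagonal. We use the following notation:
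\begin{itemize}
\item[(i)] $\tr:=S_1(i)\cap S_1(j)$ is the set of common neighbors of $i$ and $j$.
\item[(ii)] $\sqi\subset U_i$ and $\sqj\subset U_j$ are the sets of nodes that meet an edge of $H$.
\item[(iii)] $\gmax$ is the maximum degree of $H$, with $\gmax:=1$ if $H$ has no edges.
\end{itemize}

\begin{definition}[\citealp{topping2022}]\label{def:ric}
The Balanced Forman curvature of the edge is $\Ric(i,j):=0$ if $d_i=1$, and otherwise
\[
\Ric(i,j):=-2+\frac{2+|\tr|}{d_i}+\frac{2+2|\tr|}{d_j}+\frac{|\sqi|+|\sqj|}{\gmax\,d_j}.
\]
\end{definition}

\paragraph{Curvature and over-squashing.}
Theorem 4 of \citet{topping2022} concerns an MPNN satisfying \eqref{eq:mpnn} and \eqref{eq:grad}, and an edge $i\sim j$ with $d_i\leq d_j$. It assumes that
\begin{equation}\label{eq:oldhyp}
0<\delta<d_j^{-1/2},\qquad \delta<\gmax^{-1},\qquad \Ric(i,j)\leq-2+\delta,
\end{equation}
and asserts that some set $Q_j\subset S_2(i)$ satisfies, for every $\ell_0$,
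\begin{equation}\label{eq:oldconcl}
|Q_j|>\delta^{-1},\qquad \frac1{|Q_j|}\sum_{k\in Q_j}J_k<(\alpha\beta)^2\,\delta^{1/4}.
\end{equation}
We prove it in the following form, for the set $Q_j$ used in the original proof.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let $i\sim j$ with $d_i\leq d_j$. Suppose that $0<\delta<\gmax^{-1}$ and $\Ric(i,j)\leq-2+\delta$. Then the set $Q_j:=U_j\setminus\sqj\subset S_2(i)$ satisfies
\[
|Q_j|>\delta^{-1},\qquad \frac1{|Q_j|}\sum_{k\in Q_j}J_k<\frac12(\alpha\beta)^2\,\delta^{3/2}.
\]
\end{restatable}

The first condition in \eqref{eq:oldhyp} forces $\delta<1$. Thus our convention in (iii) excludes no case of the original theorem, and $\frac12\delta^{3/2}<\delta^{1/4}$. Theorem~\ref{thm:main} therefore gives \eqref{eq:oldconcl} under \eqref{eq:oldhyp}.

The theorem follows from Lemma~\ref{lem:count} with $W=\{j\}\cup\tr$. Every two-step path from $i$ to $Q_j$ passes through $W$, and the curvature bound rearranges to $|W|<\delta|Q_j|$ and $d_i\geq2/\delta$.

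\paragraph{Comparison with the original proof.}
The choice of $Q_j$, the chain-rule estimate and the inequality $|W|<\delta|Q_j|$ are due to \citet[Lemmas 1 and 14]{topping2022}, and we prove again what we need of them. The set $W$ also appears in their Theorem 16, on betweenness centrality. What we replace is the estimate of the sum over paths, which takes up most of their proof.

They treat $j$ separately and divide $\tr$ at a degree threshold depending on a parameter $C$. For nodes $w$ of low degree, they replace the weight $1/(d_w+1)$ by $1/4$ and then count edges. For nodes of high degree, a second estimate produces the term $C|\tr|^{3/2}$. To control it they derive $\delta|\tr|\leq1$ from the degree condition and choose $C=\delta^{-1/4}$. This gives $3\delta^{1/4}$, and the factor $3$ is absorbed into $\alpha\beta$.

In Lemma~\ref{lem:count} we keep the weight while counting the edges, so that it cancels the count. One line then handles all middle nodes, including $j$, and there is no threshold, parameter or degree condition. The cancellation itself is the familiar fact that the transition probabilities of a random walk sum to one. Reading Jacobians in terms of random walks goes back to \citet{xu2018}.

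\section{Optimality of the bounds}
\label{sec:sharp}

The results of this section are not needed for Theorem~\ref{thm:main}.

\paragraph{Is the condition on 4-cycles needed?}
Applying Lemma~\ref{lem:count} to all the neighbors of $i$ removes this condition too, at the price of a smaller exponent.

\begin{restatable}{proposition}{freeprop}\label{prop:free}
Let $i\sim j$ with $d_i\leq d_j$. Suppose that $0<\delta<1$ and $\Ric(i,j)\leq-2+\delta$. Then the set $U_j\subset S_2(i)$ satisfies
\[
|U_j|>2\delta^{-1},\qquad \frac1{|U_j|}\sum_{k\in U_j}J_k<(\alpha\beta)^2\sqrt{\delta/2}.
\]
\end{restatable}

In particular, for $0<\delta<1$ the curvature bound alone guarantees a set with the properties \eqref{eq:oldconcl}.

\paragraph{Can the exponents be improved?}
Neither exponent can be raised, even for linear networks and with the degree condition restored.

\begin{restatable}{proposition}{sharpprop}\label{prop:sharp}
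Take scalar features, $\phi_\ell(x,y)=\alpha y$ and $\psi_\ell(x,y)=\beta y$. For each integer $d\geq37$ there are two graphs, each having an edge $i\sim j$ with $d_i=d_j=d$ and $\delta:=\Ric(i,j)+2<d^{-1/2}$, such that:
\begin{itemize}
\item[(i)] In the first, $\delta=4/d$, $\gmax=1$, and $J_k\geq(\alpha\beta)^2\delta^{3/2}/32$ for every $k\in S_2(i)$.
\item[(ii)] In the second, $\delta=6/d$, and the average of $J_k$ over any $Q\subset S_2(i)$ with $|Q|\geq2$ is at least $(\alpha\beta)^2\delta^{1/2}/42$.
\end{itemize}
\end{restatable}

The effect of the condition $\delta<\gmax^{-1}$ is therefore to raise the best exponent from $1/2$ to $3/2$.

\section{Conclusion}

At a very negatively curved edge, many nodes are reached through few intermediate nodes, and the normalization limits the total that each intermediate node can transmit. These two facts prove the over-squashing theorem of \citet{topping2022} under fewer hypotheses and with the optimal exponent.

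\paragraph{Limitations and future directions.}
Like the original theorem, our results concern two consecutive layers of a normalized MPNN on an unweighted graph, and we have not optimized the constants. They give only a sufficient condition: \citet{chen2026} show that over-squashing can also occur at positively curved edges. Weighted graphs and longer ranges remain to be examined.

\appendix
\section*{Appendix}

Appendix~\ref{app:two} proves Lemma~\ref{lem:count}, and Appendix~\ref{app:three} deduces Theorem~\ref{thm:main}. Appendix~\ref{app:four} proves the two supplementary propositions.

\section{Proofs of results in Section 2}
\label{app:two}

\countlemma*

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $u\neq v$, the variable $h_v^{(\ell)}$ occurs only once on the right of \eqref{eq:mpnn}, so \eqref{eq:grad} gives $|\partial h_u^{(\ell+1)}/\partial h_v^{(\ell)}|\leq\alpha\beta\hat A_{uv}$. For $k\in Q$, the chain rule reads
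\[
\frac{\partial h_k^{(\ell_0+2)}}{\partial h_i^{(\ell_0)}}
=\sum_{w\in V}\frac{\partial h_k^{(\ell_0+2)}}{\partial h_w^{(\ell_0+1)}}\,
\frac{\partial h_w^{(\ell_0+1)}}{\partial h_i^{(\ell_0)}}.
\]
The terms $w=i$ and $w=k$ vanish because $\hat A_{ki}=0$. Any other term vanishes unless $i\sim w\sim k$. In that case $w\in W$, and the term has norm at most $(\alpha\beta)^2$ times
\begin{equation}\label{eq:path}
\hat A_{kw}\hat A_{wi}=\frac{1}{(d_w+1)\sqrt{(d_k+1)(d_i+1)}}\leq\frac{1}{d_w\sqrt{2d_i}}.
\end{equation}
Summing over $k\in Q$ and exchanging the two sums, we obtain
\[
\sum_{k\in Q}J_k\leq\frac{(\alpha\beta)^2}{\sqrt{2d_i}}\sum_{w\in W}\frac{|S_1(w)\cap Q|}{d_w}
\leq(\alpha\beta)^2\,\frac{|W|}{\sqrt{2d_i}}.\qedhere
\]
\end{proof}

\section{Proofs of results in Section 3}
\label{app:three}

\maintheorem*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $W:=\{j\}\cup\tr$. Since $\delta<1$, the curvature is negative, so it is given by the formula in Definition~\ref{def:ric}. Discarding two nonnegative terms of that formula leaves
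\begin{equation}\label{eq:curv}
\delta\geq\frac{2}{d_i}+\frac{2|W|+\gmax^{-1}|\sqj|}{d_j}.
\end{equation}
The sets $\{i\}\cup\tr$, $\sqj$ and $Q_j$ partition $S_1(j)$, so $|Q_j|=d_j-|W|-|\sqj|$. Bounding $\delta d_j$ from below by \eqref{eq:curv}, we find
\[
\delta|Q_j|\geq(2-\delta)|W|+(\gmax^{-1}-\delta)|\sqj|>|W|\geq1.
\]
In particular $|Q_j|>\delta^{-1}$.

The neighbors of $i$ outside $W$ form the set $U_i$, and none of them is adjacent to $Q_j$, by the definition of $\sqj$. Hence Lemma~\ref{lem:count} applies to $Q_j$ and $W$. As \eqref{eq:curv} also gives $d_i\geq2/\delta$, we conclude that
\[
\frac1{|Q_j|}\sum_{k\in Q_j}J_k
\leq(\alpha\beta)^2\,\frac{|W|}{|Q_j|}\cdot\frac{1}{\sqrt{2d_i}}
<(\alpha\beta)^2\,\delta\cdot\frac{\sqrt\delta}{2}.\qedhere
\]
\end{proof}

\section{Proofs of results in Section 4}
\label{app:four}

\freeprop*

\begin{proof}[Proof of Proposition~\ref{prop:free}]
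Inequality \eqref{eq:curv} used only $\delta<1$ and the curvature bound, so it still holds. It implies $d_j\geq4/\delta$ and $1+|\tr|<d_j/2$. Therefore
\[
|U_j|=d_j-1-|\tr|>d_j/2\geq2/\delta.
\]
Lemma~\ref{lem:count}, with $S_1(i)$ as the set of middle nodes, gives
\[
\frac1{|U_j|}\sum_{k\in U_j}J_k
<(\alpha\beta)^2\,\frac{2}{d_j}\sqrt{\frac{d_i}{2}}
\leq(\alpha\beta)^2\sqrt{\frac{2}{d_j}}
\leq(\alpha\beta)^2\sqrt{\frac{\delta}{2}}.\qedhere
\]
\end{proof}

\sharpprop*

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The network is $h^{(\ell+1)}=\alpha\beta\hat Ah^{(\ell)}$. For $k\in S_2(i)$, the ratio $J_k/(\alpha\beta)^2$ is therefore the sum of the weights $\hat A_{kw}\hat A_{wi}$ in \eqref{eq:path} over all paths $i\sim w\sim k$. Note also that $4/d<6/d<d^{-1/2}$ for $d\geq37$.

(i) Start from the edge $i\sim j$. Attach leaves $u_1,\dots,u_{d-1}$ to $i$ and leaves $v_1,\dots,v_{d-1}$ to $j$. This graph is a tree, so $\gmax=1$ and $\delta=4/d$. The set $S_2(i)$ consists of the nodes $v_r$, and for each of them
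\[
\frac{J_{v_r}}{(\alpha\beta)^2}=\frac{1}{\sqrt2\,(d+1)^{3/2}}\geq\frac{1}{4d^{3/2}}=\frac{\delta^{3/2}}{32}.
\]

(ii) Add to this tree the edges $u_r\sim v_r$ for $1\leq r\leq d-1$ and $u_1\sim v_r$ for $2\leq r\leq d-1$. The set $S_2(i)$ is unchanged. Now $\tr=\emptyset$ and $|\sqi|=|\sqj|=\gmax=d-1$, so $\delta=6/d$. For $r\geq2$ we have $d_{u_r}=2$ and $d_{v_r}=3$, so the path $i\sim u_r\sim v_r$ has weight $1/(6\sqrt{d+1})$. If $|Q|\geq2$, then at least half of the nodes of $Q$ differ from $v_1$. Hence
\[
\frac1{|Q|}\sum_{k\in Q}\frac{J_k}{(\alpha\beta)^2}
\geq\frac{1}{12\sqrt{d+1}}\geq\frac{1}{12\sqrt{2d}}
=\frac{\sqrt\delta}{12\sqrt{12}}\geq\frac{\sqrt\delta}{42}.\qedhere
\]
\end{proof}

\end{document}
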